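\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}

\title{A likelihood ceiling for the structured Grassmann distribution\\ of categorical and ordinal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much dependence Arai's structured Grassmann distribution can carry.
For $f$ categorical or ordinal variables with any number of values, we prove that every such distribution is bounded pointwise by $e^{0.99f}$ times a product distribution.
On every dataset, its log-likelihood per observation therefore exceeds that of the independence model by at most $0.99$ nat per variable.
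Domino tilings show that the gain can exceed $0.803$ nat per variable when $f$ is large and each variable has at least four values.
The exact constant remains open.
We also compare mixtures of these distributions with the latent class model.
A mixture of $m$ components fits at least as well as $2m$ latent classes, and at most $0.99f$ nats better than $m$ classes.
The number of components needed to represent every strictly positive distribution of $f$ variables with $k$ values is of order $k^{f-1}/f^2$, compared with $k^{f-1}$ latent classes.
The lower bound on the gain and the mixture constructions use the full structured model, not its diagonally dominant subfamily.
\end{abstract}

\noindent\textbf{Keywords:} Grassmann distribution, total correlation, mixed discriminant, latent class model

\noindent\textbf{MSC Classification:} 62H05, 62H17, 15A15

\section{Introduction}

Surveys and biological sequences produce contingency tables with far more cells than observations.
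A model for such a table must be economical, and its value can be measured by how much log-likelihood it gains over the independence model.
For $f$ variables with $k$ values each, an unrestricted model gains the total correlation of the data~\cite{Watanabe}, which can be as large as $(f-1)\log k$ per observation.
It is natural to ask how much of this a given model can recover.

For the latent class model~\cite{Agresti}, the answer is elementary.
A mixture of $m$ product distributions gains at most $(f-1)\log m$, and this value is attained when $k\ge m$.
Mont\'ufar~\cite{Montufar} showed that $k^{f-1}$ classes are needed to represent every table.

The Grassmann distribution~\cite{Arai2021}, which is a determinantal point process with a nonsymmetric kernel~\cite{Poinas}, offers a different kind of model.
Arai~\cite{Arai2023} adapted it to categorical and ordinal variables by imposing a structure on its parameter matrix.
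The resulting model has about $f^2(k-1)$ parameters, as many as a latent class model with $f$ classes.
In the experiments of that paper, however, its fit lies between those of two and four classes.
The shortfall is attributed there to a lack of parameters for pairwise correlations, and mixtures are suggested as a remedy.
To our knowledge, it has not been asked whether the gain of the model is bounded independently of $k$.

The nearest earlier results concern determinants that are nonnegative for a different reason.
Entropy bounds are known for distributions with log-concave generating polynomials~\cite{AOV}, but the present distributions generally lack this property.
Gurvits proved van der Waerden type inequalities for mixed discriminants and mixed volumes~\cite{Gurvits2006,Gurvits2008,Gurvits2009}, and these were extended to pairs of stable polynomials in~\cite{AO,SV}.
Such inequalities lose a factor of about $e$ per variable, and that factor is sharp for sums of absolute or squared determinants.
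For matrices with entries $0$ and $\pm1$, Friedland~\cite{Friedland} combined the van der Waerden bound with Hadamard's inequality to show that the terms of the determinant cannot all have the same sign when the matrix is regular of large degree.

In this paper, we show that the structured Grassmann distribution has a ceiling that does not depend on $k$.
The gain is at most $0.99f$, and for $k\ge4$ and large $f$ it can exceed $0.803f$.
The upper bound comes from a normalization of the parameters that brings the mixed discriminant inequalities into play.
An extension of Friedland's argument from graphs to arbitrary families of vectors then takes the constant strictly below $1$.
As a consequence, there are datasets on which three latent classes outperform every structured Grassmann distribution, however large $f$ is.
We also determine, up to an absolute constant factor, how many Grassmann components are needed to represent every strictly positive table.

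The paper has the following plan.
Section~\ref{sec:ceiling} writes the model as a single determinant and proves the upper and lower bounds on the gain.
Section~\ref{sec:comparison} compares mixtures with the latent class model, and Sec.~\ref{sec:conclusion} concludes.
A covering lemma is proved in the Appendix.

Logarithms are natural, $H$ denotes entropy, and $e_1,e_2,\dots$ are the standard basis vectors.
Unless stated otherwise, $f\ge2$, $k\ge2$, and $\X=\{0,\dots,k-1\}^f$.
Our upper bounds on the gain also cover variables with unequal numbers of values: take $k$ to be the largest number and give the unused values probability zero.

\section{Likelihood ceiling for categorical and ordinal variables}\label{sec:ceiling}

We begin by removing the dummy variables from the description of the model.
We then bound each distribution by a product distribution, and finally give examples that limit how far the bound can be improved.

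\subsection{Determinantal form of the distribution}

We recall the model of~\cite{Arai2023}.
The variable $\xi_j$ is encoded by dummy variables $(j,1),\dots,(j,k-1)$.
When $\xi_j=0$, none of them is active.
When $\xi_j=a\ge1$, the active ones are $(j,a)$ for a categorical variable, and $(j,1),\dots,(j,a)$ for an ordinal variable.
Let $S(\xi)$ be the set of all active dummy variables.
With $L=\Lambda-I$, the distribution is
\begin{equation}\label{eq:model}
p(\xi)=\frac{\det L_{S(\xi)S(\xi)}}{\det\Lambda}.
\end{equation}
The matrix $L$ is built from vectors $\lambda^{(1)},\dots,\lambda^{(f)}\in\R^{f(k-1)}$.
For a categorical variable, every row $(j,a)$ equals $(\lambda^{(j)})^T$.
For an ordinal variable, row $(j,1)$ equals $(\lambda^{(j)})^T$, and row $(j,a)$ equals $-e_{(j,a-1)}^T$ for $a\ge2$.
All principal minors of $L$ are required to be nonnegative.
We call the resulting set of distributions the \emph{structured model}.
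The diagonally dominant parametrization of~\cite{Arai2023} produces a subset of it.

Given vectors $v_{ja}\in\R^f$ for $1\le j\le f$ and $0\le a\le k-1$, let $V_\xi$ be the matrix with columns $v_{1\xi_1},\dots,v_{f\xi_f}$.
Let $\G$ be the set of probability distributions on $\X$ of the form
\begin{equation}\label{eq:det}
p(\xi)=\det V_\xi .
\end{equation}
Arrays of this form, without the sign condition, are known in computer vision as Grassmann tensors~\cite{HS}.

\begin{proposition}\label{prop:form}
\begin{enumerate}
\item[(i)] Whichever variables are declared ordinal, the structured model equals $\{p\in\G: p(0,\dots,0)>0\}$.
\item[(ii)] The form~\eqref{eq:det} is preserved by marginalization, by conditioning on the values of some variables, and by independent products.
\item[(iii)] Let $N_\varepsilon$ be the linear map that resamples each variable uniformly and independently with probability $\varepsilon\in(0,1)$. Then $N_\varepsilon$ maps $\G$ into the strictly positive members of $\G$.
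\item[(iv)] Every mixture of two product distributions belongs to $\G$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $M$ be the matrix with rows $(\lambda^{(j)})^T$.
Put $v_{j0}=e_j$, and for $a\ge1$ let $v_{ja}$ be column $(j,a)$ of $M$.
Fix $\xi$ and set $J=\{j:\xi_j\ne0\}$.
For each ordinal $j\in J$ with $\xi_j=a$, move column $(j,a)$ of $L_{S(\xi)S(\xi)}$ in front of the other $a-1$ columns of its block.
This multiplies the determinant by $(-1)^{a-1}$.
Each of the rows $(j,2),\dots,(j,a)$ now has a single nonzero entry, $-1$, on the diagonal.
Expanding along these rows gives a second factor $(-1)^{a-1}$.
Hence
\[
\det L_{S(\xi)S(\xi)}=\det\bigl[M_{i,(j,\xi_j)}\bigr]_{i,j\in J}=\det V_\xi .
\]
A set $S$ that is not of the form $S(\xi)$ gives a submatrix $L_{SS}$ with two equal rows or a zero row.
Thus $\det\Lambda=\sum_S\det L_{SS}=\sum_\xi\det V_\xi$, and the principal minors of $L$ are nonnegative exactly when all $\det V_\xi$ are.
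Dividing the vectors $v_{1a}$ by $\det\Lambda$ turns~\eqref{eq:model} into~\eqref{eq:det}.
Conversely, if $p\in\G$ and $p(0,\dots,0)>0$, multiply all vectors by $V_{(0,\dots,0)}^{-1}$ and read off $M$.

(ii) Conditioning on $\xi_j=a$ fixes the $j$th column at $v_{ja}$, and marginalizing $\xi_j$ fixes it at $\sum_av_{ja}$.
If the conditioning event has positive probability, the fixed columns are linearly independent.
The determinant is then a constant multiple of the determinant of the remaining columns in the quotient by the fixed ones.
Independent products correspond to direct sums.

(iii) By multilinearity, $N_\varepsilon$ replaces $v_{ja}$ by $(1-\varepsilon)v_{ja}+(\varepsilon/k)\sum_bv_{jb}$.
Every outcome has positive probability after resampling.

(iv) Write the mixture as $\prod_j\alpha_j(\xi_j)+\prod_j\beta_j(\xi_j)$.
Take $v_{ja}=\alpha_j(a)e_j+\beta_j(a)e_{j+1}$ for $j<f$, and $v_{fa}=\alpha_f(a)e_f+(-1)^{f-1}\beta_f(a)e_1$.
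Only the identity and one $f$-cycle contribute to $\det V_\xi$, and they give the two products.
\end{proof}

By (i) and (iii), the structured model is dense in $\G$.
The supremum of a likelihood is therefore the same over both sets, and we work with $\G$ from now on.

\subsection{Domination by a product distribution}

Put $r=\min\{f,k\}$ and
\begin{equation}\label{eq:kappa}
\kappa(f,k)=\frac{r^r}{r!}\left(\frac{r}{r-1}\right)^{(r-1)(f-r)} .
\end{equation}
This number is a product of $f-1$ factors of the form $(1+1/i)^i$, so $\kappa(f,k)<e^{f-1}$.
The next proposition is our main result.

\begin{proposition}\label{prop:main}
For every $p\in\G$ there are a product distribution $\nu=\nu_1\otimes\dots\otimes\nu_f$ and a constant $c$ such that
\begin{equation}\label{eq:main}
p(\xi)\le c\,\nu(\xi)\quad\text{for all }\xi\in\X,
\qquad
c\le\min\bigl\{\kappa(f,k),\;e^{0.99f}\bigr\}.
\end{equation}
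\end{proposition}

The proof uses two published inequalities, which are quoted after it as Theorems~\ref{thm:gurvits} and~\ref{thm:ao}.
Its first step is a variant of Lewis's change of density~\cite{Lewis} and of the scaling used in~\cite{GS}.
The comparison of determinants with their squares in isotropic position, and inequality~\eqref{eq:ball} below, follow ideas of Ball~\cite{Ball}.

\begin{proof}
We first normalize the parameters.
By a \emph{representation} of $p$ we mean a constant $c>0$, a product distribution $\nu$, and unit vectors $u_{ja}\in\R^f$ such that
\begin{equation}\label{eq:rep}
p(\xi)=c\,\nu(\xi)\det U_\xi\quad\text{for all }\xi,
\end{equation}
where $U_\xi$ has columns $u_{j\xi_j}$.
One representation comes from~\eqref{eq:det}.
Take $\nu_j(a)$ proportional to $\|v_{ja}\|$, $c=\prod_j\sum_a\|v_{ja}\|$, and $u_{ja}=v_{ja}/\|v_{ja}\|$, with an arbitrary unit vector when $v_{ja}=0$.

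Hadamard's inequality gives $|\det U_\xi|\le1$.
Hence every representation satisfies $p\le c\nu$, and in particular $c\ge1$.
The representations with $c$ at most a given number form a compact set.
We may therefore fix one for which $c$ is smallest.
Define
\[
\bar u_j=\sum_a\nu_j(a)u_{ja},\qquad A_j=\sum_a\nu_j(a)u_{ja}u_{ja}^T .
\]
Each $A_j$ is positive semidefinite, with trace $1$ and rank at most $r$.

Let $T$ be a matrix with $\det T>0$.
Normalizing the vectors $\nu_j(a)Tu_{ja}$ as above gives another representation of $p$, with constant
\[
c(T)=\frac{c}{\det T}\prod_j\sum_a\nu_j(a)\|Tu_{ja}\| .
\]
This function is smallest at $T=I$.
For a symmetric matrix $E$, the derivative of $\log c(I+tE)$ at $t=0$ is $\sum_j\tr(EA_j)-\tr E$.
It must vanish for every $E$, so
\begin{equation}\label{eq:iso}
A_1+\dots+A_f=I .
\end{equation}

We next estimate $1/c$ from both sides.
Summing~\eqref{eq:rep} over $\xi$ and using multilinearity, we obtain
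\begin{equation}\label{eq:sum}
\frac1c=\sum_\xi\nu(\xi)\det U_\xi=\det(\bar u_1,\dots,\bar u_f).
\end{equation}
Since $p\ge0$, we have $0\le\det U_\xi\le1$ whenever $\nu(\xi)>0$.
Consequently
\begin{equation}\label{eq:lower}
\frac1c\ge\sum_\xi\nu(\xi)(\det U_\xi)^2=D,
\end{equation}
where, by the Cauchy--Binet formula, $D$ is the coefficient of $t_1\cdots t_f$ in $\det(\sum_jt_jA_j)$.
This coefficient is the mixed discriminant of $A_1,\dots,A_f$.

Let $\mu_j$ be the largest eigenvalue of $A_j$.
By~\eqref{eq:sum}, $\bar u_j\ne0$.
With $w=\bar u_j/\|\bar u_j\|$, the Cauchy--Schwarz inequality gives
\[
\|\bar u_j\|^2=\Bigl(\sum_a\nu_j(a)\,w^Tu_{ja}\Bigr)^2\le w^TA_jw\le\mu_j .
\]
Applying Hadamard's inequality to the right side of~\eqref{eq:sum}, we get
\begin{equation}\label{eq:upper}
\frac1c\le\prod_j\sqrt{\mu_j}.
\end{equation}

We now bound $D$ from below.
Write $A_j=\sum_i\mu_{ji}z_{ji}z_{ji}^T$, where the $\mu_{ji}$ are the positive eigenvalues and the $z_{ji}$ are unit eigenvectors.
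Consider the polynomials
\[
P(y)=\det\Bigl(\sum_{j,i}y_{ji}\mu_{ji}z_{ji}z_{ji}^T\Bigr),\qquad
R(x)=\prod_j\sum_ix_{ji}.
\]
For $y>0$, let $w_1,\dots,w_f$ be an orthonormal eigenbasis of the matrix inside $P$.
Its $l$th eigenvalue is the average of the $y_{ji}$ with weights $\mu_{ji}(z_{ji}^Tw_l)^2$, and these weights sum to $1$ by~\eqref{eq:iso}.
Apply the weighted arithmetic--geometric mean inequality and multiply over $l$.
Since $\sum_l(z_{ji}^Tw_l)^2=1$, the result is
\begin{equation}\label{eq:ball}
P(y)\ge\prod_{j,i}y_{ji}^{\mu_{ji}} .
\end{equation}
Setting $y_{ji}=t_j$ gives $\det(\sum_jt_jA_j)\ge t_1\cdots t_f$.
Theorem~\ref{thm:gurvits} then yields $D\ge1/\kappa(f,k)$, and~\eqref{eq:lower} gives $c\le\kappa(f,k)$.

It remains to show that $c\le e^{0.99f}$.
The polynomials $P$ and $R$ are multilinear and have nonnegative coefficients.
They are real stable, because $P$ is the determinant of a pencil of positive semidefinite matrices and $R$ is a product of linear forms with positive coefficients.
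The monomials of $R$ are those containing exactly one variable for each $j$.
Hence the sum of the products of corresponding coefficients of $P$ and $R$ equals $D$.
Since $\sum_i\mu_{ji}=1$, the arithmetic--geometric mean inequality gives $R(x)\ge\prod_{j,i}(x_{ji}/\mu_{ji})^{\mu_{ji}}$.
Together with~\eqref{eq:ball}, Theorem~\ref{thm:ao} with $\alpha=(\mu_{ji})$ gives
\begin{equation}\label{eq:bethe}
D\ge\prod_{j,i}(1-\mu_{ji})^{1-\mu_{ji}} .
\end{equation}

Define, for $0\le x\le1$,
\[
\psi(x)=1-x-(1-x)\log(1-x)=1-\sum_{n\ge2}\frac{x^n}{n(n-1)} .
\]
This function is decreasing and concave.
Take logarithms in~\eqref{eq:bethe}, and apply $-(1-x)\log(1-x)\le x$ to all eigenvalues of $A_j$ other than one copy of the largest.
These eigenvalues sum to $1-\mu_j$, so~\eqref{eq:lower} gives $\log c\le\sum_j\psi(\mu_j)$.

Put $g=(\log c)/f$.
By~\eqref{eq:upper}, the geometric mean of the $\mu_j$ is at least $e^{-2g}$, and so is their arithmetic mean.
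Jensen's inequality now gives
\begin{equation}\label{eq:fixed}
g\le\psi(e^{-2g}).
\end{equation}
The derivative of $g-\psi(e^{-2g})$ is $1+2x\log(1-x)$ with $x=e^{-2g}$.
It is positive for $g\ge0.99$, since then $x<0.14$.
At $g=0.99$ we have $x>0.13806$, and the first four terms of the series give
\[
1-\psi(x)>0.009530+0.000438+0.0000302+0.0000025>0.01 .
\]
Thus~\eqref{eq:fixed} fails for every $g\ge0.99$, and $c<e^{0.99f}$.
\end{proof}

The two inequalities used above are the following.
The first is due to Gurvits~\cite{Gurvits2008}.

\begin{theorem}\label{thm:gurvits}
Let $A_1,\dots,A_f$ be positive semidefinite $f\times f$ matrices of rank at most $r$, where $2\le r\le f$.
The coefficient of $t_1\cdots t_f$ in $\det(\sum_jt_jA_j)$ is at least
\[
\frac{r!}{r^r}\left(\frac{r-1}{r}\right)^{(r-1)(f-r)}\inf_{t>0}\frac{\det(\sum_jt_jA_j)}{t_1\cdots t_f}.
\]
\end{theorem}

The second is due to Anari and Oveis Gharan~\cite[Theorem~1.1]{AO}.
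A real polynomial is called real stable if it does not vanish when all its variables have positive imaginary part.

\begin{theorem}\label{thm:ao}
Let $P$ and $R$ be multilinear real stable polynomials in $n$ variables, with nonnegative coefficients $P_S$ and $R_S$ for $S\subseteq\{1,\dots,n\}$.
For $\alpha\in(0,1]^n$, with the convention $0^0=1$,
\[
\sum_SP_SR_S\ge\prod_i(1-\alpha_i)^{1-\alpha_i}\;\inf_{x,y>0}\frac{P(y)R(x)}{\prod_i(y_ix_i/\alpha_i)^{\alpha_i}} .
\]
\end{theorem}

The total correlation $\sum_jH(p_j)-H(p)$ is the smallest Kullback--Leibler divergence from $p$ to a product distribution.
It is therefore at most $\log c$.
By Proposition~\ref{prop:form}(ii), any $s\ge2$ of the variables have total correlation at most $\min\{\log\kappa(s,k),0.99s\}$, also after conditioning on other variables.
In particular, no two variables share more than $\log2$ nats of information.

\subsection{Attainable gain}

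Let $Q$ be a distribution on $\X$, such as the empirical distribution of a dataset.
The log-likelihood per observation of $p$ is $E_Q\log p$.
Its maximum over product distributions is $-\sum_jH(Q_j)$, where the $Q_j$ are the marginals of $Q$.
The largest possible gain of the model is thus
\[
\Gamma(f,k)=\sup_Q\,\sup_{p\in\G}\Bigl\{E_Q\log p+\sum_jH(Q_j)\Bigr\}.
\]

\begin{proposition}\label{prop:gain}
We have
\begin{equation}\label{eq:gain}
(f-1)\log2\le\Gamma(f,k)\le\min\{\log\kappa(f,k),\,0.99f\},
\end{equation}
and $\Gamma(f,k)=(f-1)\log2$ if $f=2$ or $k=2$.
The limit $\gamma(k)=\lim_{f\to\infty}\Gamma(f,k)/f$ exists.
For $k\ge4$,
\begin{equation}\label{eq:gamma}
0.803<\log4-\frac{2K}{\pi}\le\gamma(k)\le\min\Bigl\{(k-1)\log\frac{k}{k-1},\;0.99\Bigr\},
\end{equation}
where $K=0.91596\ldots$ is Catalan's constant.
\end{proposition}

\begin{proof}
The upper bound in~\eqref{eq:gain} follows by taking logarithms in~\eqref{eq:main} and averaging over $Q$.
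For the lower bound, let $p=Q$ be uniform on $(0,\dots,0)$ and $(1,\dots,1)$.
This distribution belongs to $\G$ by Proposition~\ref{prop:form}(iv).
If $f=2$ or $k=2$, then $\kappa(f,k)=2^{f-1}$, so the two bounds agree.

Independent products show that $\Gamma(f,k)$ is superadditive in $f$, so the limit exists by Fekete's lemma.
The upper bound in~\eqref{eq:gamma} follows from~\eqref{eq:kappa} and~\eqref{eq:gain}.
Appending zero vectors shows that $\Gamma$ is nondecreasing in $k$.
It therefore suffices to prove the lower bound for $k=4$.

Take the $n\times n$ square grid with $n\ge4$ even, colored as a checkerboard.
It has $f=n^2/2$ vertices of each color.
Let $\sigma$ be the edge signs of Theorem~\ref{thm:kasteleyn} below.
Assign a variable to each black vertex $j$, whose four values are the four lattice directions.
Put $v_{ja}=\sigma_{jw}e_w$ if $j$ has a white neighbor $w$ in direction $a$, and $v_{ja}=0$ otherwise.
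Then $\det V_\xi=1$ if $\xi$ describes a perfect matching, and $\det V_\xi=0$ otherwise.
Hence the uniform distribution $p$ on the $N_n$ perfect matchings belongs to $\G$.

Let $Q$ be uniform on the following four perfect matchings.
The first consists of horizontal edges only.
The second matches the boundary cycle along itself and uses horizontal edges in the inner $(n-2)\times(n-2)$ square.
The other two are the vertical analogues.
The horizontal edges of the first two matchings are offset by one column, and likewise for the vertical ones.
So each of the $(n-2)^2/2$ inner black vertices is matched once in each direction, and its marginal under $Q$ has entropy $\log4$.
Therefore
\[
\Gamma(n^2/2,4)\ge\frac{(n-2)^2}{2}\log4-\log N_n .
\]
Dividing by $n^2/2$ and using Theorem~\ref{thm:kasteleyn} gives the lower bound.
\end{proof}

We used the following classical result of Kasteleyn and of Temperley and Fisher~\cite{Kasteleyn1961,Kasteleyn1963,TF}.

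\begin{theorem}\label{thm:kasteleyn}
The edges of a finite planar bipartite graph with equal color classes can be given signs so that every perfect matching contributes $+1$ to the determinant of the signed biadjacency matrix.
For even $n$, the number of perfect matchings of the $n\times n$ grid satisfies $\log N_n=(K/\pi+o(1))n^2$.
\end{theorem}

For four-point and five-point scales, Proposition~\ref{prop:gain} gives $0.803<\gamma(4)<0.864$ and $0.803<\gamma(5)<0.893$.

\subsection{Examples}

\subsubsection{Four variables with three values}
The graph of the cube is planar and bipartite, and it has nine perfect matchings.
Apply the construction above, with $Q$ uniform on the three matchings formed by parallel edges.
The gain is $4\log3-\log9=\log9$, while $\kappa(4,3)=81/8$.
Thus the binary value $(f-1)\log2=\log8$ is already exceeded at $f=4$ and $k=3$.

\subsubsection{Absolute determinants}
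The proof of $c\le\kappa(f,k)$ also applies to distributions of the form $p(\xi)=|\det V_\xi|$.
For $k=f$ and $v_{ja}$ proportional to $e_{a+1}$, this form gives the uniform distribution on permutations.
Its total correlation is $\log(f^f/f!)=f-O(\log f)$.
No argument that ignores signs can therefore give a constant below $1$.
In our proof, the signs enter through the second equality in~\eqref{eq:sum}.

\subsubsection{Negative probabilities}
Let $f=2$, and choose nonzero numbers $x_0,\dots,x_{k-1}$ with sum zero.
The vectors $v_{1a}=(1/k,x_a)^T$ and $v_{2b}=(-tx_b,1/k)^T$ give $\det V_{(a,b)}=k^{-2}+tx_ax_b$.
These values sum to $1$, and those with $a=b$ tend to infinity with $t$.
If negative values on unobserved cells were allowed, the likelihood of data with $\xi_1=\xi_2$ would be unbounded.
The ceiling thus depends on nonnegativity and cannot be obtained by counting parameters.

\section{Comparison with the latent class model}\label{sec:comparison}

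We now examine the suggestion in~\cite{Arai2023} that mixtures of Grassmann distributions may need fewer components than the latent class model.
We compare the two on a given dataset, and then on the task of representing all tables.

\subsection{Goodness of fit}

Fix $Q$.
Let $\ell_{\mathrm G}(m)$ be the supremum of $E_Q\log p$ over mixtures of $m$ members of $\G$.
Let $\ell_{\mathrm{LC}}(m)$ be the same supremum over mixtures of $m$ product distributions.

\begin{proposition}\label{prop:fit}
For every $Q$ and every $m\ge1$,
\begin{equation}\label{eq:sandwich}
\ell_{\mathrm{LC}}(2m)\le\ell_{\mathrm G}(m)\le\ell_{\mathrm{LC}}(m)+\min\{\log\kappa(f,k),\,0.99f\}.
\end{equation}
If $3m$ divides $k$ and $Q$ is uniform on the $k$ patterns $(a,\dots,a)$, then $\ell_{\mathrm G}(m)<\ell_{\mathrm{LC}}(3m)$.
\end{proposition}

\begin{proof}
For the first inequality, group the $2m$ classes into pairs and use Proposition~\ref{prop:form}(iv).
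For the second, apply Proposition~\ref{prop:main} to each component and keep the mixing weights.

For the last claim, consider a latent class model with weights $w_h$ and class distributions $\bigotimes_j\nu_{hj}$.
We have
\[
\sum_{h=1}^mw_h\prod_j\nu_{hj}(\xi_j)\le\prod_j\sum_{h=1}^mw_h^{1/f}\nu_{hj}(\xi_j).
\]
The right side is a product distribution multiplied by $(\sum_hw_h^{1/f})^f$, which is at most $m^{f-1}$.
For the given $Q$, it follows that $\ell_{\mathrm{LC}}(m)\le-f\log k+(f-1)\log m$.
Since $\kappa(f,k)<e^{f-1}$, Eq.~\eqref{eq:sandwich} gives
\[
\ell_{\mathrm G}(m)<-f\log k+(f-1)\log(em).
\]
On the other hand, split the $k$ values into $3m$ equal groups.
Use one class of weight $1/(3m)$ for each group, in which all variables are uniform on that group.
This model has log-likelihood $-f\log k+(f-1)\log(3m)$, which is larger.
\end{proof}

The first inequality in~\eqref{eq:sandwich} shows that the advantage over two latent classes, observed on the training data in~\cite{Arai2023}, is no accident: the optimized Grassmann model can never do worse.
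The last claim shows that on perfectly correlated data a component is worth less than three classes, although its number of parameters grows quadratically with $f$.

\subsection{Number of components}

Let $m_*(f,k)$ be the least $m$ such that every strictly positive distribution on $\X$ is a mixture of $m$ distributions from the structured model.
The corresponding number for the latent class model is $k^{f-1}$.
This follows from~\cite[Theorem~13]{Montufar}, applied to the code $\{\xi:\sum_j\xi_j\equiv0\bmod k\}$.

\begin{proposition}\label{prop:universal}
For all $f\ge2$ and $k\ge2$,
\[
\frac{k^{f-1}}{f^2}\le m_*(f,k)\le96\,\frac{k^{f-1}}{f^2}.
\]
\end{proposition}

Following~\cite{Montufar}, we cover $\X$ by sets on which the model can take arbitrary values.
The vectors used for this purpose are a two-step instance of Borodin's determinantal representation of loop-free Markov chains~\cite[Theorem~1.3]{Borodin}.

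\begin{proof}
For $p\in\G$, the matrix with columns $\sum_av_{ja}$ has determinant $1$.
After multiplying by its inverse, we may assume that $\sum_av_{ja}=e_j$ for every $j$.
This leaves $f^2(k-1)$ parameters.
Mixtures of $m$ components therefore lie in a polynomial image of a space of dimension $m(f^2(k-1)+1)-1$.
They have measure zero in the probability simplex unless $m(f^2(k-1)+1)\ge k^f$.
Since $f^2(k-1)+1\le f^2k$, the lower bound follows.

For the upper bound, split the variables into sets $J_1$ and $J_2$ of sizes $n_1=\lfloor f/2\rfloor$ and $n_2=\lceil f/2\rceil$.
A \emph{ball} consists of a center and all patterns that differ from it in one coordinate.
A \emph{star} is defined in the same way, except that each coordinate is allowed at most one prescribed alternative value.
Let $Y$ be the product of a star on $J_1$ and a ball on $J_2$.
We claim that every distribution $\pi$ with support exactly $Y$ belongs to $\G$.

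Relabel the values so that the center is $(0,\dots,0)$ and each alternative in $J_1$ is $1$.
Let $J_1'\subseteq J_1$ be the set of coordinates that have an alternative.
For $i\in J_1'$, $j\in J_2$, and $a\ge1$, denote the values of $\pi/\pi(0,\dots,0)$ as follows.
The value is $\alpha_i$ when only $\xi_i=1$ is nonzero, $\beta_{ja}$ when only $\xi_j=a$ is nonzero, and $\rho_{ija}$ when exactly these two are nonzero.
With $\mathbf1$ the all-ones vector, put $v_{l0}=e_l$ for every $l$, and
\[
v_{i1}=\alpha_i\mathbf1,\qquad
v_{ja}=\beta_{ja}\mathbf1-\sum_{i\in J_1'}\frac{\rho_{ija}}{\alpha_i}\,e_i .
\]
Let all remaining vectors be zero.

The determinant of $V_\xi$ equals its principal minor on $\{l:\xi_l\ne0\}$.
It vanishes if a zero vector is used.
If two variables in $J_1'$ equal $1$, the minor has proportional columns.
If two variables in $J_2$ are nonzero, it has two equal rows.
In the remaining cases, it equals $1$, $\alpha_i$, $\beta_{ja}$, or
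\[
\det\begin{bmatrix}\alpha_i&\beta_{ja}-\rho_{ija}/\alpha_i\\ \alpha_i&\beta_{ja}\end{bmatrix}=\rho_{ija}.
\]
Thus $\det V_\xi=\pi(\xi)/\pi(0,\dots,0)$ for every $\xi$, which proves the claim.

By Lemma~\ref{lem:cover}, the space $\X$ can be covered by $m$ such sets $Y$, where
\[
m\le\frac{3k^{n_1}}{n_1+1}\cdot\frac{8k^{n_2-1}}{n_2}\le96\,\frac{k^{f-1}}{f^2}.
\]
Let $p$ be strictly positive.
For small $\varepsilon>0$, the map $N_\varepsilon$ is invertible and $p'=N_\varepsilon^{-1}p$ is also a strictly positive distribution.
Divide each mass $p'(\xi)$ equally among the covering sets that contain $\xi$.
By the claim, this expresses $p'$ as a mixture of $m$ members of $\G$.
Applying $N_\varepsilon$ expresses $p$ as a mixture of $m$ strictly positive members of $\G$.
These belong to the structured model by Proposition~\ref{prop:form}(i).
\end{proof}

The constant $96$ has not been optimized.
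For $k=2$ and $f=2(2^s-1)$, perfect Hamming codes on both halves give $m_*(f,2)\le2^f/(f/2+1)^2$.
This is within a factor of $4$ of the bound $2^f/(f^2+1)$ obtained in the proof.
For $k=2$ the matrix $L$ has no imposed structure, so Proposition~\ref{prop:universal} also applies to mixtures of general nonsymmetric determinantal point processes.

\section{Conclusion}\label{sec:conclusion}

We proved that the structured Grassmann distribution gains at most $0.99$ nat per variable over independence, whatever the data and the number of categories.
With at least four values and many variables, a gain of more than $0.803$ nat per variable is possible.
The ceiling lies below that of three latent classes.
Mixtures nevertheless make use of the additional parameters: to represent all strictly positive tables, they need fewer components than the latent class model by a factor of order $f^2$.

We did not determine $\gamma(k)$ for $k\ge3$, nor the leading constant of $m_*(f,k)$.
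The upper bounds on the likelihood apply to the diagonally dominant parametrization, since it defines a subfamily.
Whether that subfamily attains our lower bounds on the gain, or allows equally small mixtures, is left open.

\appendix
\section{Coverings by stars and balls}

The constructions below are of a standard type in the theory of covering codes~\cite{CHLL}.
We include a proof because we need constants that are uniform in both the length and the alphabet size.

\begin{lemma}\label{lem:cover}
For $n\ge1$ and $k\ge2$, the set $\{0,\dots,k-1\}^n$ can be covered by at most $3k^n/(n+1)$ stars, and by at most $8k^{n-1}/n$ balls.
\end{lemma}

\begin{proof}
We begin with stars.
For $d\ge0$, choose $s$ with $2^s\le d+1<2^{s+1}$.
A Hamming code on $2^s-1$ of the coordinates, with the others left free, covers $\{0,1\}^d$ by $2^{d-s}\le2^{d+1}/(d+1)$ balls.
Split the $k$ values into pairs and at most one singleton.
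Products of these groups partition the space into binary cubes, and a ball in such a cube is a star.
For a uniformly random point, the dimension $d$ of its cube is binomial with parameters $n$ and $\theta=2\lfloor k/2\rfloor/k\ge2/3$.
The total number of stars is therefore at most
\[
2k^n\,E\Bigl[\frac1{d+1}\Bigr]\le\frac{2k^n}{(n+1)\theta}\le\frac{3k^n}{n+1}.
\]

For balls, we first show that for $t\ge1$ and $s\ge0$, the space $\F_2^{t+s}$ is a union of at most $2^{s+1}$ subspaces of dimension $t$.
We use induction on $s$, the case $s=0$ being trivial.
If $1\le s\le t$, identify the space with $\F_2^{t-s}\times(\F_{2^s})^2$.
Use the products of the first factor with the $2^s+1$ lines of the second.
If $s>t$, identify the space with $\F_2^t\times\F_{2^s}$, and embed $\F_2^t$ linearly in $\F_{2^s}$.
The $2^s$ subspaces $\{(x,bx):x\in\F_2^t\}$ with $b\in\F_{2^s}$ cover all points with $x\ne0$.
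The remaining points form a space of dimension $s=t+(s-t)$.
By induction, it is covered by at most $2^{s-t+1}\le2^s$ further subspaces.

If $n=1$, a single ball suffices.
For $n\ge2$, choose $t$ and $s$ with $2^t\le k<2^{t+1}$ and $2^{s+1}\le n<2^{s+2}$.
Cover $W=\F_2^{t+s}$ by subspaces $W_1,\dots,W_n$ of dimension $t$, allowing repetitions.
Choose surjections $h_j:\{0,\dots,k-1\}\to W_j$, and put $h(\xi)=\sum_jh_j(\xi_j)$.
For any $w\in W$ and any $\xi$, the difference $w-h(\xi)$ lies in some $W_j$.
By changing only $\xi_j$, we can then make $h$ equal to $w$.
Hence the balls centered on any one fiber of $h$ cover the whole space.
Since $|W|=2^{t+s}>kn/8$, the smallest fiber has at most $8k^{n-1}/n$ points.
\end{proof}

\end{document}
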